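# Which Task Systems Can Be Learnt Safely?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which systems of hard and soft stochastic tasks can be probably approximately correctly (PAC) learnt without missing a hard deadline. Only sufficient conditions were known. We give exact conditions for learnability and for efficient learnability, and a single safe learner that is efficient on every class on which some safe learner is. We also prove that, with integers in unary, deciding safe learnability is $\Sigma_2^p$-complete, even when only one probability is unknown. The problem becomes NP-complete when the hard utilisation is bounded away from 1. Our main tool is a property of the earliest-deadline-first (EDF) scheduler: from its run, one can catch up with any safe scheduler, online and safely, within one maximal deadline.

## 1 Introduction

In this paper, we ask when the distributions of a real-time system can be learnt by running it, if no hard deadline may ever be missed. We study which systems can be learnt, which can be learnt quickly, and how hard it is to recognise the learnable ones.

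The scheduling problem is that of Geeraerts, Guha and Raskin [10]. Preemptible tasks share one processor and release jobs with random computation and inter-arrival times. Jobs of hard tasks must meet their deadlines, while jobs of soft tasks may be dropped. Arrivals and hard jobs can always be observed. The computation time of a soft job is seen only by running it, and safety may forbid this.

In [4], Busatto-Gaston, Chakraborty, Guha, Pérez and Raskin introduce safe PAC learning for this model. They show that systems that are *good for sampling* are learnable, and that systems that are *good for efficient sampling* are learnable in polynomially many ticks. Both conditions are only sufficient, and both are checked on a Markov decision process (MDP) of exponential size.

**Contributions.** First, we prove a catch-up theorem. Let $D$ be the largest relative deadline. Whatever configuration a safe scheduler reaches at time $t$, another safe scheduler reaches it too, after following EDF on the hard tasks until time $t-D$ (Thm. 1).

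Then, we show that learning is governed by *probes*, which are ticks that bring a soft job to its second largest possible computation time. We give a learner that competes with every safe way of probing, including those that know the distributions (Thm. 2). This yields exact characterisations of safe learnability and of safe efficient learnability, with one learner for all cases (Thm. 3).

Third, we show that deciding safe learnability is $\Sigma_2^p$-complete, and NP-complete under a fixed utilisation bound below 1. The same holds for the good-for-sampling condition, for which [4] gives an exponential-time test (Thm. 4).

**Related works** In [2], safety during learning is enforced by a shield, and in [12] mean-payoff strategies are learnt under $\omega$-regular constraints. In [15], regret in factored MDPs is bounded in terms of the diameter or the span. These works aim at good strategies and do not ask which models can be identified safely.

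In [5], Chetto and Chetto use the idle times of EDF to admit extra jobs when computation times are known. In that setting, Thm. 1 follows easily from the optimality of EDF. With uncertain computation times, it can be necessary to run hard jobs out of deadline order (Ex. 1), and a rearranged schedule must remain online and safe for outcomes that did not occur.

In [3], feasibility of periodic tasks is shown to be $\Sigma_2^p$-complete when the start times of the tasks may be chosen. In our reduction, all start times are zero, the hard tasks are schedulable by construction, and the only choice is that of one soft job. Feasibility with synchronous starts is coNP-complete [8, 9], and the admission of whole sporadic tasks is studied in [1]. We borrow two ideas from this line of work: encoding assignments by residues [3], and shaping demand with several tasks of equal period [9].

## 2 Preliminaries

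**Scheduling problem** A task system $\Upsilon$ has $n$ tasks, partitioned into hard tasks $H$ and soft tasks $F$. Task $i$ has a distribution $\mathcal C_i$ on positive integer computation times (*lengths*), a relative deadline $D_i$, and a distribution $\mathcal A_i$ on inter-arrival times. The domains are finite, and $\max\mathrm{Dom}(\mathcal C_i)\le D_i\le\min\mathrm{Dom}(\mathcal A_i)$. All draws are independent, and every task releases a job at time 0. The costs of soft misses play no role here.

The *structure* of $\Upsilon$ consists of $H$, $F$, the deadlines and the domains. Every element of a domain has positive probability, and $\pi_{\min}$ is the least such probability. We write $D$ for the largest deadline, $A$ for the largest inter-arrival time, $c_j=\max\mathrm{Dom}(\mathcal C_j)$ and $P_j=\min\mathrm{Dom}(\mathcal A_j)$. Integers are given in unary. This agrees with [4], where bounds polynomial in $A$ count as efficient.

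Tick $t$ is the interval $[t,t+1)$. A *scenario* fixes all release times and lengths. The *window* of a job extends from its release to its deadline. The job is *pending* from its release until it completes or its deadline arrives. In each tick, a scheduler runs one pending job or idles. It sees releases and completions as they happen, and it may toss coins. It is *safe* if no hard job misses its deadline in any scenario.

We assume that a safe scheduler exists. Hence the *utilisation* $U=\sum_{j\in H}c_j/P_j$ is at most 1, and $\sum_{j\in H}c_j\le D$. The *backlog* is the remaining work of the pending hard jobs. Under a safe scheduler it never exceeds $D$.

By EDF we mean the scheduler that runs the pending hard job of earliest deadline, breaks ties by task index, and idles if there is no such job. We use two classical facts about a fixed set of jobs.

- *Demand criterion* [7, 11]. All deadlines can be met iff, for every interval $[a,b]$, the total length of the jobs with windows inside $[a,b]$ is at most $b-a$. This total is the *demand* of the interval. If the criterion holds, running the jobs in deadline order meets all deadlines.
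- *Work conservation.* A schedule that works on the set whenever it can has the least possible remaining work at every time $t$. This work is $\max_{a\le t}\big(\text{work released in }[a,t]-(t-a)\big)$.

**Safe region** A *configuration* records the *age* of each task, that is, the time since its last release, and the number of ticks received by each pending job. Configurations are the Scheduler vertices of [4] without the record of expired soft jobs. We write $v_s$ for the configuration of the EDF run at time $s$.

A configuration is *safe* if some scheduler is safe from it. A decision is *safe* if all its possible successors are safe. The *safe region* consists of the configurations reachable from $v_0$ by safe decisions. It is strongly connected [4, Lem. 2].

We say that $v'$ *dominates* $v$ if they have the same ages, and every hard job pending in $v'$ is pending in $v$ and has received at least as many ticks in $v'$ as in $v$.

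**Lemma 1.** *(i) EDF is safe from every safe configuration. (ii) A configuration that dominates a safe one is safe. (iii) Safety of a configuration is in coNP, and in P if $U$ is bounded by a constant below 1. All this remains true if one pending soft job is declared hard.*

*Proof.* Consider the continuation from $v$ in which hard jobs have maximal lengths and arrive as early as possible. Let $\mathrm{dem}_v(b)$ be its remaining work due within $b$ ticks. If $v$ is safe, then $\mathrm{dem}_v(b)\le b$ for all $b$.

Conversely, assume these inequalities and take any continuation. An interval of length $b$ that starts now has demand at most $\mathrm{dem}_v(b)$. One that starts later has demand at most $\mathrm{dem}_{v_0}(b)\le b$. So EDF is safe from $v$. This gives (i), and also (ii), since domination can only decrease $\mathrm{dem}_v$.

Let $\Lambda$ be the lcm of the $P_j$. For $b\ge2A$ we have $\mathrm{dem}_v(b+\Lambda)\le\mathrm{dem}_v(b)+\Lambda$, so the least violating $b$ has polynomially many bits. If $U<1$, it is at most $2D/(1-U)$, because $\mathrm{dem}_v(b)\le Ub+2D$. An extra job adds one term, of size at most $D$, to $\mathrm{dem}_v$, and the same arguments apply. ∎

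**Learning setting** A *safe learner* receives a structure and $\varepsilon,\gamma\in(0,1)$, and schedules the system safely. It *learns* the structure if, for every $\Upsilon$ with that structure, every $\varepsilon<\pi_{\min}$ and every $\gamma$, with probability at least $1-\gamma$ it stops and outputs all probabilities of $\Upsilon$ to within $\varepsilon$. The restriction $\varepsilon<\pi_{\min}$ is also made in [4]. A structure is *safely learnable* if some safe learner learns it.

A class of structures is *safely efficiently learnable* if one safe learner achieves this throughout the class within a number of ticks polynomial in $nA$, $1/\varepsilon$ and $1/\gamma$. As in [4], we count ticks and not the learner's own computation.

A structure is *good for sampling* if, for each soft task, the safe region has a configuration in which a job of that task has just been released, and which remains safe when this job is declared hard.

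*Example 1.* Three tasks have period 4. Hard task $h_1$ has length 1 and deadline 3. Hard task $h_2$ has lengths $\{1,3\}$ and deadline 4. The soft task has lengths $\{1,2\}$ and deadline 2.

The first tick of each period must go to a hard job. So no soft job of length 2 is ever completed, and the structure is not good for sampling. If the first tick goes to $h_1$, as deadline order dictates, then the second must go to $h_2$, and the soft job gets nothing. Suppose instead that the first tick goes to $h_2$. Whenever $h_2$ finishes at once, the soft job can have the second tick, which reveals its length. The structure is therefore safely learnable. ∎

## 3 Catching Up from EDF

Example 1 shows that a learner may have to depart from EDF. We now show that, to reach a given configuration, it needs to do so only during the last $D$ ticks.

Fix a time $t\ge D$. Hard jobs with deadline at most $t$ are *early*. The other hard jobs, and the soft jobs with deadline at least $t$, are *late*. Late jobs are released no sooner than $t-D$.

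**Theorem 1.** *For every safe scheduler $\sigma$ there is a safe scheduler $\sigma^t$ that follows EDF before time $t-D$ and, in every scenario, gives each late job exactly as many ticks before $t$ as $\sigma$ does. In particular, both are in the same configuration at time $t$. Besides its own observations, $\sigma^t$ uses only the coins of $\sigma$ and the lengths of the soft jobs that are not late.*

Since $\sigma^t$ never runs the latter jobs, it can draw their lengths as private coins.

*Proof.* Whenever $\sigma$ gives a tick $s<t$ to a late job, we say that it issues a *request* at time $s$. We view a request as a unit job released at $s$. In each tick $s<t$, the scheduler $\sigma^t$ acts as follows:

1. if an early job is pending, it makes the EDF decision;
2. otherwise, if some request issued at or before $s$ is unserved, it serves the oldest one by running the corresponding late job;
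3. otherwise, it idles.

From time $t$ on, it follows EDF. Before $t-D$ there are no late jobs, so it follows EDF there too.

These rules can be applied online. When rule 1 does not apply, $\sigma^t$ has completed all early jobs released so far, so it knows their lengths. It also knows which of the served requests completed their jobs. It can therefore replay $\sigma$ up to the present or up to the first unserved request, whichever comes first.

We show by induction on $s<t$ that, in every scenario, $\sigma^t$ reaches a safe configuration at time $s+1$ without a miss. For rule 1, this is Lemma 1(i). Under rule 3, all early jobs and requests released so far are done. So the configuration at time $s+1$ dominates that of $\sigma$.

Now let rule 2 serve the $r$-th request, issued at time $s'\le s$. Let $\sigma'$ follow $\sigma$ up to and including tick $s'$, and EDF afterwards. It is safe by Lemma 1(i). Let $\mathcal W$ consist of the early jobs and the first $r$ requests.

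The scheduler $\sigma^t$ works on $\mathcal W$ whenever it can, and it has work left in $\mathcal W$ at each of the times $s'+1,\dots,s$. By work conservation, so does $\sigma'$. But $\sigma'$ has already executed the $r$ requests. So it has a pending early job at each of these times, and it runs one.

Hence, at time $s+1$, both schedulers have given the late jobs exactly the first $r$ requests. Moreover, $\sigma^t$ has finished all early jobs released up to $s$. Its configuration dominates that of $\sigma'$, and is thus safe.

Finally, $\sigma$ finishes all early jobs and all requests by time $t$. By work conservation, so does $\sigma^t$. ∎

## 4 Universal Model-Based Learning

We first show that every learner must probe. Next, we bound the probes of any safe scheduler in terms of the EDF run. We then give a learner that realises a sufficient share of them.

**Probes** A soft task $i$ is *uncertain* if it has at least two possible lengths. Let $k_i$ be the second largest. A *probe* of $i$ is a tick that is the $k_i$-th tick given to some job of $i$. Offering $k_i$ ticks to a job reveals its length: either it finishes, or its length is $c_i$.

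**Lemma 2.** *Let $i$ be uncertain and $\varepsilon\le\pi_{\min}/8$. Suppose that a learner learns the structure of $\Upsilon$, and that on $\Upsilon$ it stops with a correct output by time $T\le\infty$ with probability at least $1-\gamma$. Then, for every $r\ge0$, it makes more than $r$ probes of $i$ before $T$ with probability at least $1-2\gamma-2\varepsilon r/\pi_{\min}$.*

*Proof.* Obtain $\Upsilon'$ by moving mass $3\varepsilon$ from $k_i$ to $c_i$ in $\mathcal C_i$. All its probabilities exceed $\varepsilon$, and no output is correct for both systems.

Given the history, the next observation has the same law in both systems, except after a probe of $i$. There, the completion probabilities differ by $3\varepsilon/(\mathcal C_i(k_i)+\mathcal C_i(c_i))\le2\varepsilon/\pi_{\min}$.

Consider the event that the learner stops after at most $r$ probes with an output that is correct for $\Upsilon$. Under $\Upsilon'$ it has probability at most $\gamma$. By coupling the two runs, under $\Upsilon$ it has probability at most $\gamma+2\varepsilon r/\pi_{\min}$. ∎

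**Opportunities along the EDF run** A *plan* for $i$ from a safe configuration $v$ schedules the next $D$ ticks online, by safe decisions. Its *target* is the job of $i$, if any, whose window contains the last of these ticks. The target is released no sooner than the start of the plan, and it can be recognised on release.

A plan runs no other soft job. It treats the target as having length $c_i$, and ticks offered to a finished target are left idle. The plan *succeeds* if it offers at least $k_i$ ticks to the target. Let $w_i(v)$ be the largest success probability of a plan from $v$. It does not depend on the distributions of soft lengths.

**Lemma 3.** *Run a safe scheduler $\sigma$ and EDF on the same random scenario. For all $T$ and all $\Omega,g>0$, the probability that $\sigma$ makes at least $D+\Omega/g$ probes of $i$ before $T$, while $\sum_{s<T}w_i(v_s)\le\Omega$, is at most $g$.*

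*Proof.* Let $\mathcal H_s$ be the history observed by EDF up to time $s$. Let $B_s$ be the event that $\sigma$ probes $i$ in tick $s+D-1$. If $B_s$ holds, it still holds after raising the length of the target to $c_i$, because $\sigma$ sees no difference before the end of that tick. In the modified scenario, $\sigma^{s+D}$ gives $k_i$ ticks to the target.

The lengths of the other soft jobs are independent of all releases and hard lengths. Treat them as coins, and replace the ticks of these jobs by idling. Given $\mathcal H_s$, the scheduler $\sigma^{s+D}$ then becomes a randomised plan from $v_s$. Hence $\mathbb P(B_s\mid\mathcal H_s)\le w_i(v_s)$.

Let $I_s$ indicate that $\sum_{s'\le s}w_i(v_{s'})\le\Omega$. It is determined by $\mathcal H_s$, so
$$\mathbb E\sum_s I_s\mathbf 1_{B_s}\ \le\ \mathbb E\sum_s I_s\,w_i(v_s)\ \le\ \Omega .$$
Fewer than $D$ probes precede tick $D-1$. So the event in the statement implies $\sum_sI_s\mathbf 1_{B_s}\ge\Omega/g$, and Markov's inequality concludes. ∎

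**The learner** Put
$$\eta=\frac{\varepsilon}{16(n+1)D},\qquad m=\Big\lceil\frac{\ln(40nA/\gamma)}{2\eta^2}\Big\rceil,\qquad W_s=\Big\lceil\frac{8A}{\varepsilon}\Big(AD+\ln\frac{10(s+2)^2}{\gamma}\Big)\Big\rceil .$$
The learner $\mathbb L^*$ collects $m$ samples of every distribution that is not Dirac, and outputs their empirical frequencies. Inter-arrival times and hard lengths are sampled by time $mA$. Soft lengths are sampled by successful *attempts*. Outside attempts, the learner follows EDF.

If all distributions of the hard tasks are Dirac, it proceeds as follows:

1. Suppose that no attempt is in progress, and that a job of an uncertain task $i$ with fewer than $m$ samples is released. Test whether the configuration remains safe when this job is declared hard with length $k_i$.
2. If some job passes the test, start an attempt on one such job. Include it in EDF until it has been offered $k_i$ ticks.

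Otherwise, let $T_0\ge mA$ be the least integer such that $W_s\le s/2$ for all $s\ge T_0$. The learner proceeds as follows:

1. Follow EDF until $T_0$, and estimate the inter-arrival distributions and the distributions of hard lengths.
2. Mark each time $s\ge T_0$ independently with probability $1/(2W_{2s})$. Label each mark with a uniformly random uncertain task.
3. If $s$ has a mark labelled $i$ and there is no mark in $[s-W_s,s)$, start an attempt. Execute a plan for $i$ that is optimal for the estimated distributions.

Safety of a decision depends only on the structure. So $\mathbb L^*$ is safe on every input, whatever its estimates.

**Theorem 2.** *There is a polynomial $f$ with the following property. Let $\varepsilon<\pi_{\min}$, $Z=nA/(\varepsilon\gamma)$ and $T\ge3$. Suppose that, for each uncertain task $i$, some safe scheduler $\sigma_i$ makes at least $f(Z)\ln^3T$ probes of $i$ before time $T$ with probability at least $1-\gamma/(10n)$. Then, with probability at least $1-\gamma$, the learner $\mathbb L^*$ stops by time $T+f(Z)$ and outputs all probabilities to within $\varepsilon$. The schedulers $\sigma_i$ may depend on $\Upsilon$ and $T$.*

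*Proof.* The ticks offered by $\mathbb L^*$ never depend on soft lengths, so its samples of each distribution are i.i.d. There are at most $2nA$ probabilities. By Hoeffding's inequality, except with probability $\gamma/10$, every estimate based on $m$ samples is within $\eta$. We then call the estimates *accurate*. It remains to show that each uncertain task $i$ gets $m$ samples by time $T+D$.

*Case 1: the hard tasks are Dirac.* At most $nm$ attempts are made, and each yields a sample. A *stretch* begins with an attempt and lasts until the first later time at which no attempt is in progress and no hard job is pending. By work conservation, EDF has no pending hard job then either. So outside stretches, and at their beginnings, the hard jobs are in the same state as in the EDF run.

Suppose that fewer than $m$ attempts on $i$ start before $T$. Let $\sigma_i$ probe a job $J$ released at time $s<T$. The hard jobs together with $k_i$ units of $J$ are then feasible. Deadline order schedules them and agrees with EDF before $s$. So $J$ passes the test in $v_s$. Therefore $s$ lies in a stretch, possibly one that begins at $s$.

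Consider a stretch, truncated at $T$, that contains $x\ge1$ attempts. The learner does hard work in all but at most $xD$ of its ticks. Backlogs lie in $[0,D]$, so $\sigma_i$ does hard work in all but at most $(x+2)D$ of them. At most one job of $i$ released in the stretch is probed after it. The stretch thus accounts for at most $(x+2)D+1\le4xD$ probes.

In total, $\sigma_i$ makes at most $4Dnm$ probes before $T$. It suffices to take $f(Z)>4Dnm+mA$.

*Case 2: some hard task $j$ has a distribution that is not Dirac.* We proceed in three steps.

*The plans are good.* The probability of a given outcome of a plan is a product of at most $(n+1)D$ factors. Each factor is a ratio of two sums of probabilities from one distribution. Accurate estimates have relative error at most $\eta/\varepsilon=1/(16(n+1)D)$, so they change each product by a factor of at most $\sqrt2$. The plan chosen from $v$ therefore succeeds with probability at least $w_i(v)/2$.

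*The learner rejoins the EDF run.* Let $L=W_s-D$. Call the interval $[s-L,s)$ *light* if less than $L-D$ hard work is released in it. Call a job of $j$ *lucky* if its length is below $c_j$ or the next inter-arrival time exceeds $P_j$. Jobs are lucky independently, each with probability at least $\varepsilon$.

Let $x$ count the lucky jobs among the first $\lfloor L/A\rfloor-1$ jobs of $j$ released from time $s-L$ on. These jobs and their successors are all released in the interval. Each hard task $j'$ releases at most $Lc_{j'}/P_{j'}+c_{j'}$ work in the interval. For task $j$, a short job lowers this bound by at least 1, and a long gap lowers it by at least $c_j/P_j\ge1/A$. So the total is at most $L+D-x/A$, and the interval is light if $x>2AD$.

We have $\mathbb E x\ge\varepsilon(L/A-2)\ge4AD+8\ln(10(s+2)^2/\gamma)$. By Chernoff's bound, the interval fails to be light with probability at most $\gamma/(10(s+2)^2)$. Hence these intervals are light for all $s\ge T_0$, except with probability $\gamma/10$.

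If an attempt starts at $s$, the learner has followed EDF throughout $[s-L,s)$, starting with backlog at most $D$. If this interval is light, it contains a time at which the learner has no pending hard job. The EDF run has none then either. So the attempt starts from the ages and hard jobs of $v_s$.

*Enough attempts succeed.* Put $g=\gamma/(10n)$ and $\ell=W_{2T}+2D$. For $T_0\le s<T$, let $X_s$ indicate that $s$ has a mark labelled $i$, that $[s-W_s,s)$ has no mark, and that the chosen plan succeeds when run from $v_s$.

Let $\mathcal G_s$ consist of $\mathcal H_s$ and the labelled marks before time $s-W_{2T}$. Then $X_s$ is determined by $\mathcal G_{s+\ell}$. Every $s'\in[s-W_s,s)$ satisfies $2s'\ge s$, so this interval has no mark with probability at least $1/2$. Define $y_s=w_i(v_s)/(8n\ell)$ if the estimates of step 1 are accurate, and $y_s=0$ otherwise. Then $y_s$ is determined by $\mathcal G_s$, and
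$$\mathbb E[X_s\mid\mathcal G_s]\ge y_s,\qquad\text{so}\qquad \mathbb E\big[e^{y_s/2-X_s}\mid\mathcal G_s\big]\le1 .$$

Along each residue class of $s$ modulo $\ell$, the product of the terms $e^{y_s/2-X_s}$ thus has expectation at most 1. By Markov's inequality, the class has $\sum X_s<m$ and $\sum y_s\ge2(m+\ln(\ell/g))$ with probability at most $g/\ell$. Set
$$\Omega=T_0+16n\ell^2\big(m+\ln(\ell/g)\big).$$
If the estimates are accurate and $\sum_{s<T}w_i(v_s)>\Omega$, then some class has such a large $\sum y_s$. So, outside an event of probability $g$, these two conditions imply $\sum_sX_s\ge m$.

Choose $f$ so that $f(Z)\ln^3T\ge D+\Omega/g$ for all $T\ge3$. By the hypothesis and Lemma 3, we have $\sum_{s<T}w_i(v_s)>\Omega$ except with probability $2g$. When all intervals are light, each $s$ with $X_s=1$ yields a sample by time $T+D$. The total failure probability is at most $2\gamma/10+3ng<\gamma$. ∎

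**Exact conditions** Lemma 2 and Theorem 2 now match each other.

**Theorem 3.**

1. *A structure is safely learnable iff, for every uncertain task, some safe decision in the safe region is a probe of that task.*
2. *A class of structures is safely efficiently learnable iff there is a polynomial $f'$ such that the following holds. For every $\Upsilon$ with structure in the class, every uncertain task $i$, every $r\ge1$ and every $\delta\in(0,1)$, some safe scheduler makes $r$ probes of $i$ within $f'(nA,r,1/\pi_{\min},1/\delta)$ ticks with probability at least $1-\delta$.*

*In both cases, $\mathbb L^*$ is a suitable learner whenever one exists.*

*Proof.* (1) Necessity is Lemma 2 with $r=0$, $T=\infty$ and $\gamma=1/4$. For sufficiency, choose safe decisions uniformly at random. This gives a finite irreducible Markov chain on the safe region. So the probes of each uncertain task have a positive limiting frequency almost surely, and the hypothesis of Theorem 2 holds for large $T$.

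(2) For necessity, run an efficient learner with $\gamma=\delta/3$ and $\varepsilon=\delta\pi_{\min}/(8r)$, continue with EDF, and apply Lemma 2. For sufficiency, take $\delta=\gamma/(10n)$. Since $1/\pi_{\min}<1/\varepsilon$, we obtain $r$ probes by a time $T\ge3$ that is polynomial in $Z$ and $r$. The inequality $r\ge f(Z)\ln^3T$ then holds for some $r$ polynomial in $Z$, and Theorem 2 applies. ∎

## 5 Deciding Learnability

The first condition of Theorem 3 is a reachability question in an exponentially large graph whose edges are defined by a safety game. Nevertheless, it lies in the second level of the polynomial hierarchy.

**Theorem 4.** *Deciding whether a structure is safely learnable is $\Sigma_2^p$-complete. For every fixed $c\in(0,1)$, it is NP-complete on structures with $U\le c$. The same holds for deciding whether a structure is good for sampling. Hardness holds even if there is one soft task, with two possible lengths, and all other distributions are Dirac.*

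The theorem follows from Lemmas 4–6.

**Short certificates** We use Theorem 1 to discard all but the last $2D$ ticks of a run.

**Lemma 4.** *Both problems are in $\Sigma_2^p$, and in NP if $U\le c$.*

*Proof.* Fix a soft task $i$. Call a configuration a *goal* if it admits a safe probe of $i$ or, for the second problem, if it witnesses good sampling for $i$. We give a nondeterministic polynomial-time procedure with an NP oracle that certifies a goal in the safe region. Safety tests are oracle calls, by Lemma 1(iii).

If a goal is reached at a time $t<2D$, guess the path. Otherwise, by Theorem 1, it is reached by $D$ safe decisions from $v_s$, where $s=t-D$. Let $\alpha$ be the vector of ages and $\beta$ the backlog of EDF at time $s'=s-D$.

The hard jobs with deadline at most $s$ include all those released up to $s'$, and they have priority over the others. The ticks of $[s',s)$ that they leave free are determined by $\beta$ and the jobs released after $s'$. This set of ticks can only grow when $\beta$ decreases. The other hard jobs share the free ticks in a fixed priority order. By induction on that order, each of them then receives at least as many ticks.

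So $v_s$ is computable from $\alpha$, $\beta$ and the jobs released in $(s',s]$, and decreasing $\beta$ yields a dominating configuration. From the latter we can copy the path to the goal, idling in place of finished hard jobs. Every successor of a copied decision dominates a successor of the original decision. By Lemma 1(ii), the copy is safe and ends in a goal.

It thus suffices to guess $\alpha$, compute the least backlog compatible with it, and guess the following $2D$ ticks.

Write $P_j^+=\max\mathrm{Dom}(\mathcal A_j)$ and $c_j^-=\min\mathrm{Dom}(\mathcal C_j)$. A vector $\alpha$ occurs iff $0\le\alpha_j<P_j^+$ for all $j$, and the congruences $s'\equiv\alpha_j$ modulo $\gcd\mathrm{Dom}(\mathcal A_j)$ have a common solution. We claim that the least backlog is
$$\beta(\alpha)=\max_{x\ge0}\Big(\sum_{j\in H}c_j^-\cdot\big|\{l\ge0:\alpha_j+lP_j^+\le x\}\big|-x\Big).$$

Prolong any scenario before time 0, using gaps $P_j^+$ and lengths $c_j^-$. This adds at most $y$ work in $[-y,0)$, so it does not change the maximum in the work-conservation formula. The interval $[s'-x,s']$ now contains at least the work counted in $\beta(\alpha)$. So the backlog is at least $\beta(\alpha)$.

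For the converse, let $U^-=\sum_{j\in H}c_j^-/P_j^+$. If $U^-=1$, the hard tasks are Dirac and equality holds. Otherwise, take a large solution $s'$. Write each $s'-\alpha_j$ as a sum of inter-arrival times in which only boundedly many initial terms differ from $P_j^+$, and use the lengths $c_j^-$. Intervals that reach back to those initial terms contribute at most $(U^--1)s'+O(1)<0$. The others contribute at most $\beta(\alpha)$. This proves the claim.

As $U^-\le1$, the maximum is attained at some $x\le A+\mathrm{lcm}_jP_j^+$, so the oracle can compute it. If $U\le c$, it is attained at some $x\le D/(1-c)$. In that case the safety tests also take polynomial time, since only the successor with maximal lengths and earliest releases needs checking. No oracle is then needed. ∎

**Hardness** In both reductions, time is divided into *rounds* of $M$ ticks. All tasks are periodic. Periods and deadlines are given in rounds, and lengths in ticks. For integers $0\le a\le b$, let $\mathrm{slack}(a,b)$ be $M(b-a)$ minus the hard demand between rounds $a$ and $b$. The hard jobs are deterministic. By the demand criterion, a soft job can therefore safely be offered $l$ ticks iff $\mathrm{slack}(a,b)\ge l$ for every $[a,b]$ that contains its window.

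In the first reduction, the position of the soft job selects the existential assignment, and the endpoint $b$ selects the universal one. The utilisation is exponentially close to 1, and is tuned so that only intervals of about one length $N$ matter.

**Lemma 5.** *Both problems are $\Sigma_2^p$-hard.*

*Proof.* Let $\Phi$ be a 3-CNF formula over a set $V$ of $\nu\ge4$ variables, and let $\emptyset\ne X\subseteq V$. It is $\Sigma_2^p$-hard to decide whether some assignment to $X$ has no extension that satisfies $\Phi$ [14].

*Primes.* For $x\in X$ we need distinct primes $q_x,p_x\ge5$ with $p_x\equiv-1\pmod{q_x}$. Choose them in turn. Let $q_x\ge5$ be the least prime that divides none of $q,p,q+1,p+1$ for the earlier pairs $(q,p)$. Let $p_x$ be the least prime congruent to $-1$ modulo $q_x$. By Linnik's theorem [13], $p_x\le q_x^{O(1)}$. Each pair excludes $O(\log q_x)$ primes, so all these primes are polynomially bounded. Put $Q=\prod_xq_x$ and $S=\sum_xp_xq_x$.

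Give each variable $y\in V$ its own block of at least three *heavy* primes, whose product $N_y$ is at least $16\nu QS$. The blocks are disjoint, they avoid $2$, $3$ and every $q_x$, and the block of $x\in X$ contains $p_x$. Polynomially many primes of polynomial size suffice. Let $N=\prod_yN_y$, and encode $z\in\{0,1\}^V$ by
$$\theta(z)=\sum_{y\in V}(1+z_y)\,QN/N_y .$$
Then $Q$ divides $\theta(z)$, and $\theta(z)\le N/(8S)$. Modulo a prime in the block of $y$, the number $\theta(z)$ is non-zero, depends only on $z_y$, and determines $z_y$.

*Gadgets.* Let $Y=\{0=s_0<\dots<s_{l-1}\}\subseteq\mathbb Z_P$ and $s_l=P$. The gadget $G(P,Y,\rho)$, of *rate* $\rho$, consists of $l$ hard tasks of period $P$. The $r$-th task has deadline $s_r$ and length $\rho(s_r-s_{r-1})$.

Let $\mathrm{del}(a)=(-a)\bmod P$, and let $\mathrm{lag}(b)$ be the least $e\ge0$ with $(b-e)\bmod P\in Y$. If $b\ge a+\mathrm{del}(a)$, the demand of the gadget in $[a,b]$ is $\rho\,(b-a-\mathrm{del}(a)-\mathrm{lag}(b))$. Otherwise it is 0.

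Let $u$ be four times the sum of the heavy primes. Put $K=2uS$ and $u^*=K+uS+u$. We use four kinds of gadgets.

- *Heavy.* For each product $P$ of three distinct heavy primes, take $G(P,Y_P,u^*)$. The set $Y_P$ consists of 0 and certain residues $\theta(z)\bmod P$. We include those for which $z$ satisfies every clause whose variables all own a prime factor of $P$.
- *Link.* For each $x\in X$, take $G(p_xq_x,Y_x,u)$. The set $Y_x$ consists of 0 and the residues $b$ with $b\equiv(1+\xi)QN/N_x\pmod{p_x}$. Here $\xi=1$ if $b\equiv2N\pmod{q_x}$, and $\xi=0$ otherwise.
- *Companion.* For each $x\in X$, take $G(q_x,\mathbb Z_{q_x},up_x)$. Its lag is always 0.
- *Trim.* For each heavy prime $p$, take $G(p,\{0\},e_p/p)$, where $1\le e_p\le p$ and $e_pN/p\equiv-K\pmod p$.

Let $M$ be the sum of all rates plus $K/N$. By the choice of the $e_p$, it is an integer. The rates sum to less than $M$, so the hard tasks are schedulable.

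Let $d$ be the largest period. Since $\nu\ge4$, every period divides some $QN/N_y$, so $d\le\theta(z)$ for all $z$. The soft task has period and deadline $d$, and lengths $\{u^*-1,u^*\}$. All task parameters are polynomially bounded and computable in polynomial time. For $b-a\ge d$, we have
$$\mathrm{slack}(a,b)=\frac{K(b-a)}N+\sum_G\rho_G\big(\mathrm{del}_G(a)+\mathrm{lag}_G(b)\big).\tag{1}$$

We record three properties. For $h\in\mathbb N$, let $\chi(h)$ be the assignment to $X$ that makes $x$ true iff $h\equiv1\pmod{q_x}$.

(a) *All heavy delays vanish iff $N\mid a$. All heavy lags vanish iff $b\equiv0$ or $b\equiv\theta(z)\pmod N$ for some $z\models\Phi$.* Only the last "only if" needs an argument. If $b$ is zero modulo one heavy prime, the triples containing that prime force $b\equiv0\pmod N$. Otherwise, $b$ agrees with some $\theta(z)$ on each triple. The triples inside a block force that block to encode a single truth value. A triple that meets the blocks of all the variables of a clause forces this clause to hold.

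(b) *At $a=hN$, the delays of the link and companion of $x$ together contribute $up_xq_x$ to (1) if $q_x\nmid h$, and 0 otherwise.* In the first case, the link has delay $p_xs$ with $0<s<q_x$. Since $p_x\equiv-1\pmod{q_x}$, the companion has delay $q_x-s$. In the second case, both delays are 0.

(c) *At $b=(h+1)N+\theta(z)$, the link of $x$ has lag 0 iff $z_x=\chi(h)_x$.* This holds because $b\equiv\theta(z)\not\equiv0\pmod{p_x}$ and $b\equiv(h+1)N\pmod{q_x}$.

*Every assignment to $X$ extends.* Take a soft job released in $[hN,(h+1)N)$, and let $z\models\Phi$ extend $\chi(h)$. The window of the job lies between $a=hN$ and $b=(h+1)N+\theta(z)$. In (1), the first term is at most $K+u/4$. The heavy terms and the link lags vanish. The link and companion delays give at most $uS$, and the trim gadgets give at most $u/4$. So
$$\mathrm{slack}(a,b)\le K+uS+u/2<u^*-1 .$$
No job can be probed. The structure is neither safely learnable nor good for sampling.

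*Some assignment to $X$ does not extend.* By the Chinese remainder theorem, it equals $\chi(h)$ for some $h$ congruent to 1 or 2 modulo each $q_x$. Since $d\le N/8$, some soft window lies inside $(hN+N/8,\,(h+1)N]$. Let $[a,b]$ contain this window. We show that $\mathrm{slack}(a,b)\ge u^*$.

This is clear if a heavy term of (1) is non-zero. It also holds if $b-a\ge2N$, because $2K\ge u^*$. Otherwise, (a) gives $a=hN$, and either $b=(h+1)N$ or $b=(h+1)N+\theta(z)$ with $z\models\Phi$.

In the first case, $b$ is zero modulo $p_x$ but not modulo $q_x$, so every link has a positive lag. In the second case, $z$ differs from $\chi(h)$ on $X$, so some link has a positive lag by (c). With (b), we obtain $\mathrm{slack}(a,b)\ge K+uS+u=u^*$.

The chosen job can thus be completed safely. The structure is good for sampling and safely learnable. ∎

In this construction, (1) gives $\mathrm{slack}(0,N)\le K+uS<u^*-1$, so no probe occurs in the first $N-d$ rounds. The positive instances therefore form a class that is good for sampling, but that no safe learner learns efficiently.

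**Lemma 6.** *For every fixed $c\in(0,1)$, both problems are NP-hard on structures with $U\le c$.*

*Proof.* We reduce from unweighted three-terminal cut [6], in the following form. A graph has three pairwise non-adjacent terminals, labelled 1, 2 and 3. Given $\kappa$, at most the number of edges, can the other vertices be labelled in $\{1,2,3\}$ so that at least $\kappa$ edges join equal labels?

Give each non-terminal $y$ its own prime $q_y\ge5$. For an edge $e$, let $P_e$ be the product of the primes at its non-terminal ends. For each $j\in\{1,2,3\}$, create a hard task of length 1 and period $jP_e$. If $e$ touches a terminal, do so only for the label $j$ of that terminal. Let $\mu$ be the number of these tasks, and let $M=\lceil\mu/c\rceil$. Then $U\le c$, and all jobs released in a round fit into that round.

Let $d$ be the least number of the form $6\cdot2^r$ that is at least twice every period. Give task $(e,j)$ the deadline $D_{e,j}\in[1,jP_e]$ for which
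$$d-D_{e,j}+1=\lambda_{e,j}\,jP_e-j$$
with an integer $\lambda_{e,j}$, which is at least 2. The soft task has period and deadline $d$.

A soft window $[t,t+d]$ contains the windows of $\lambda_{e,j}-1$ jobs of $(e,j)$ if $t\bmod jP_e\in[1,j]$, and of $\lambda_{e,j}$ jobs otherwise. Since $6\mid t$, the first case means $t\equiv j\pmod{P_e}$.

Label $y$ by $t\bmod q_y$ when this residue is 1, 2 or 3, and leave it unlabelled otherwise. All labellings occur as $t$ ranges over the multiples of $d$. The slack of the window is $dM-\sum\lambda_{e,j}$ plus the number of edges that join equal labels. Leaving vertices unlabelled does not increase this number.

Enlarging an interval by one round adds $M\ge\mu$ ticks and at most one job per task. So the slack of the window is the least slack of any interval containing it. Hence some soft job can be offered $l=dM-\sum\lambda_{e,j}+\kappa$ ticks iff the instance is positive. Note that $1<l<dM$. We use the lengths $\{l,l+1\}$ for learnability, and $\{l-1,l\}$ for good sampling. ∎

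**Conclusions** A task system is safely learnable exactly when its uncertain tasks can be probed, and efficiently so exactly when they can be probed often. One learner, which follows EDF and plans at most $D$ ticks at a time, covers all such cases. Our time bounds count ticks only, and the learner's planning and safety tests may be expensive to compute. For integers in binary, our hardness results still hold, but the certificates of Lemma 4 become exponentially long. We leave the exact complexity of that case open.
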